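# Optimal proper and faster improper learning of polyhedra in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ labelled points in the unit ball of a Hilbert space are separated with margin $\gamma$ by an intersection of $t$ halfspaces. We find a consistent intersection of $t$ halfspaces in time $O(m\,t^{t/\gamma^2})$, improving the bound $m^{O(t/\gamma^2)}$. Under the Exponential Time Hypothesis the new exponent is optimal up to a constant factor, whether $t$ is fixed, $\gamma$ is fixed, or both vary. If the polyhedron may have more halfspaces, we find one in expected time $m\,t^{O(1/\gamma)}$. Earlier dimension-free algorithms that output a polyhedron had exponents at least quadratic in $1/\gamma$. Both algorithms yield PAC learners, with no assumptions on a kernel.

## 1 Introduction

In polyhedral classification one looks for an intersection of few halfspaces that contains the positive examples and none of the negative ones. The difficulty is that a negative example does not reveal which halfspace should exclude it. The problem is NP-hard already for two halfspaces [4]. It is therefore usual to assume that some intersection of $t$ halfspaces separates the data with margin $\gamma$, and to seek bounds in terms of $t$ and $\gamma$ that do not involve the dimension.

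Following Chubanov [7], we call an algorithm *proper* if it returns an intersection of at most $t$ halfspaces, and *improper* if it may use more. In both cases the output is a polyhedron.

**Our results and related work.** The best dimension-free bounds known to us are those of Gottlieb, Kaufman, Kontorovich and Nivasch [10] and of Chubanov [7]. For a sample of size $m$ they compare with ours as follows.

- Gottlieb et al. [10]:
  - Proper: time $m^{O(t\gamma^{-2}\log\gamma^{-1})}$.
  - Improper: time $m^{O(\gamma^{-2}\log\gamma^{-1})}$, with $O(t\log m)$ halfspaces.
  - Under the Exponential Time Hypothesis (ETH), proper separation is impossible in time $2^{(t/(16\gamma^2))^{1-\eta}}$ for fixed $\eta>0$.
- Chubanov [7]:
  - Proper: time $m^{O(t\gamma^{-2}\lceil\log_m\gamma^{-1}\rceil)}$.
  - Improper: time $m\,(t/\gamma)^{O(\gamma^{-2})}$, with $(t/\gamma)^{O(\gamma^{-2})}$ halfspaces.
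- This paper:
  - Proper: deterministic time $O(m\,t^{t/\gamma^2})$ (Theorem 1).
  - Under ETH, proper separation requires time $t^{\Omega(t/\gamma^2)}$ (Theorem 2).
  - Improper: expected time $m\,t^{O(1/\gamma)}$, with $t^{O(1/\gamma)}$ halfspaces. More generally, for $1\le\alpha\le1/\gamma$, expected time $m\,t^{O(\alpha/\gamma)}$ suffices for $t^{O(1/(\alpha\gamma))}\gamma^{-2}\log m$ halfspaces (Theorem 3).
  - Proper PAC learning from $O(\varepsilon^{-1}(t\gamma^{-2}\log t+\log\delta^{-1}))$ examples (Corollary 1). This is optimal when $t\ge4$ and $\gamma^{-2}\ge16\log_2t$.

Thus, under ETH, the parameter dependence of proper separation is $2^{\Theta(t\gamma^{-2}\log t)}$. For comparison, the earlier proper learner of Arriaga and Vempala [2] has dependence $(t\log t)^{O(t\gamma^{-2}\log(t/\gamma))}$ at constant accuracy; see [10].

Patel and Vempala [18] learn a polyhedron in $\mathbb R^d$ in time $2^{O(\sqrt{d\log(1/\gamma)\log(t/\varepsilon)})}$, up to polynomial factors. That bound is preferable in low dimension. Our exponent contains neither $d$ nor $\varepsilon$.

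Kernel methods give classifiers that are not polyhedra. Their parameter dependence is $t^{O(1/\gamma)}$ in Goel and Klivans [9], and $(\gamma^{-1}\log t)^{O(\gamma^{-1/2}\log t)}$ or $(t/\gamma)^{O(t\log t\log\gamma^{-1})}$ in Klivans and Servedio [12]. Theorem 3 attains the first of these with a polyhedron. We do not improve the bounds for unrestricted classifiers.

Several ingredients come from earlier work. Theorem 1 combines the perceptron argument [17] with branching on the halfspace responsible for a misclassified point. Bădoiu, Har-Peled and Indyk [3] branch in this way for clustering, and [7] searches a different tree of partial linear separators. Theorem 2 uses the encoding of colourings by separation problems from [4, 10], and groups vertices into blocks as in [14]. Its main point is to make each halfspace encode order $\gamma^{-2}\log t$ bits while keeping the margin.

Theorem 3 uses cells cut out by random hyperplanes, as in similarity hashing [6] and in Rothvoss's construction of nearly monochromatic rectangles [19]. Conditioning on a Gaussian direction being well aligned with an unknown normal is taken from Alman, Patel and Servedio [1]. Lu [15] derives a dimension-dependent trade-off for two halfspaces from that idea. What we add is to run one perceptron per cell, each always correct on all positive points, and to control them by a single potential.

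## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space. Throughout, $t\ge2$ is an integer, $0<\gamma\le1$, $r=\lfloor\gamma^{-2}\rfloor$ and $[t]=\{1,\dots,t\}$.

**Margins and polyhedra.** A *$t$-polyhedron* is an intersection of at most $t$ closed halfspaces. It is *consistent* with a labelled set $X=X^+\cup X^-$ if it contains $X^+$ and misses $X^-$. We call $X$ *$(t,\gamma)$-separable* if there are functions $u_i(z)=\langle a_i,z\rangle-b_i$ with $\|a_i\|=1$, $i\in[t]$, such that

$$\max_i u_i(p)\le-\gamma\quad(p\in X^+),\qquad \max_i u_i(x)\ge\gamma\quad(x\in X^-).\tag{1}$$

A margin of width $\gamma$ on one side only gives (1) with $\gamma/2$, after shifting the $b_i$. The algorithms know $t$ and $\gamma$, but not the $u_i$.

**Samples.** A sample $X$ is an ordered list of $m$ labelled points of norm at most $1$. Repeated points are counted with multiplicity. If a class is empty, we return $\mathcal H$ or a halfspace missing the unit ball. So assume that both classes occur.

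We may then take $|b_i|\le1$. Indeed, any positive point gives $b_i>-1$. If $b_i>1$, then $u_i$ is negative on the unit ball and can be replaced by a copy of some $u_j$ that is positive at a negative point.

**Learning framework.** For PAC learning, $\mathcal H$ is separable. Examples are drawn independently from an arbitrary Borel distribution on a $(t,\gamma)$-separable subset of the unit ball. With probability at least $1-\delta$, the learner must return a polyhedron of error at most $\varepsilon$, where $0<\varepsilon,\delta<1/2$.

**Model of computation.** As in [7], inner products and arithmetic operations have unit cost. The randomized algorithm also takes square roots and draws standard normal variables and uniform indices. The lower bound concerns rational inputs in the usual bit model. Algorithm 1 only adds, subtracts and compares inner products of sample points, so it runs in that model with polynomial overhead.

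## 3 Linear separation with supporting halfspaces

For $w\in\mathcal H$, let $p(w)$ be the first point of $X^+$ that maximizes $\langle w,p\rangle$. Define

$$H(w)=\{z:\langle w,z-p(w)\rangle\le0\},\qquad \ell(w,z)=\max\{0,\langle w,z-p(w)\rangle\}.$$

Then $X^+\subseteq H(w)$ for every $w$, and $H(0)=\mathcal H$. Also, $\ell(w,z)=0$ exactly when $z\in H(w)$. The *update* of $w$ by a point $x\in X^-$ is

$$w\oplus x=w+x-p(w).$$

We store $w$ as a signed sum of sample points, together with the $m$ numbers $\langle w,z\rangle$, $z\in X$. An update then costs $O(m)$ operations. We call it *$i$-correct* if $x\in H(w)$ and $u_i(x)\ge\gamma$.

**Lemma 1.** *Assume (1). Let $x\in X^-$ and $w'=w\oplus x$.*

*(a) $\|w'-w\|\le2$ and $\|w'\|^2\le\|w\|^2+2\ell(w,x)+4$.*

*(b) $\langle a_i,w'\rangle\ge\langle a_i,w\rangle+u_i(x)+\gamma$ for every $i$.*

*(c) For each $i$, a sequence of $i$-correct updates starting at $0$ has length at most $r$.*

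**Proof.** For (a), use $\|x-p(w)\|\le2$ and expand the square. For (b), note that $\langle a_i,x-p(w)\rangle=u_i(x)-u_i(p(w))$. For (c), after $n$ such updates, (a) and (b) give $2\gamma n\le\langle a_i,w\rangle\le\|w\|\le2\sqrt n$. ∎

## 4 Proper polyhedral separation

A node of our search tree holds a whole candidate polyhedron. Positive points are never misclassified. Any misclassified negative point permits a correct update of one of the $t$ vectors, so there is no need to branch over sample points.

> **Algorithm 1 (proper separation).** Call Search$(0,\dots,0;\,0)$.
>
> Search$(w_1,\dots,w_t;\,n)$:
> 1. Let $F=\bigcap_i H(w_i)$. If $F\cap X^-=\emptyset$, output $F$ and halt.
> 2. If $n=tr$, return to the caller.
> 3. Let $x$ be the first point of $X^-$ in $F$.
> 4. For $i=1,\dots,t$, call Search$(w_1,\dots,w_i\oplus x,\dots,w_t;\,n+1)$.

**Theorem 1.** *If $X$ is $(t,\gamma)$-separable, Algorithm 1 finds a consistent $t$-polyhedron in time $O(m\,t^{t/\gamma^2})$.*

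**Proof.** Follow the path that always chooses an $i$ with $u_i(x)\ge\gamma$. On this path every update of $w_i$ is $i$-correct. By Lemma 1(c), there cannot be $tr+1$ such updates in total. Another one is available whenever $F$ contains a negative point. Hence the path reaches a consistent polyhedron at depth at most $tr$.

The tree has at most $2t^{tr}$ nodes. For each negative point, maintain the number of current halfspaces that exclude it. Moving along an edge of the tree changes one vector, so each node costs $O(m)$. ∎

*Remark.* Lemma 1 also speeds up the greedy covering of [10], if only consistency is required. Let $R$ consist of the negative points not yet excluded. Some $u_i$ is at least $\gamma$ on at least $|R|/t$ of them. Start with $w=0$. While $H(w)$ excludes fewer than $|R|/(2t)$ points of $R$, update $w$ by a uniformly random point of $R\cap H(w)$.

Each update is $i$-correct with probability at least $1/(2t)$. By Lemma 1(c), the loop ends within $r$ updates with probability at least $(2t)^{-r}$; if it does not, restart it. Repeating until $R$ is empty gives $O(t\log m)$ halfspaces in expected time $t^{O(1/\gamma^2)}m\log m$.

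## 5 A matching lower bound

We use one consequence of ETH [11]: for some $c_0>0$, 3-colourability of $N$-vertex graphs cannot be decided in time $O(e^{c_0N})$.

Let $V\subset\mathbb Z^d$ be a finite set of vectors of norm at most $2$. Let $\mathcal E$ be a family of subsets of $V$, each with two, three or four elements. The sample $X(V,\mathcal E)$ has a negative point $v/2$ for each $v\in V$, and a positive point $\frac1{2|S|}\sum_{v\in S}v$ for each $S\in\mathcal E$.

**Lemma 2.**

*(a) If a $t$-polyhedron is consistent with $X(V,\mathcal E)$, then $V$ has a $t$-colouring in which no member of $\mathcal E$ is monochromatic.*

*(b) Let $w_1,\dots,w_t\in\mathbb Z^d$ satisfy $0<\|w_c\|^2\le s$, and $\max_c\langle w_c,v\rangle=1$ for all $v\in V$. Suppose that none of the sets $V_c=\{v\in V:\langle w_c,v\rangle=1\}$ contains a member of $\mathcal E$. Then $X(V,\mathcal E)$ is $(t,1/(16\sqrt s))$-separable.*

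**Proof.** (a) Colour $v$ by a halfspace that excludes $v/2$. The complement of a halfspace is convex, so the positive point of a monochromatic $S$ would be excluded too.

(b) On each $S\in\mathcal E$, the integers $\langle w_c,v\rangle$ are at most $1$, and one of them is at most $0$. So $\langle w_c,p\rangle\le3/8$ at every positive point. At every negative point, $\max_c\langle w_c,x\rangle=1/2$. Take $u_c(z)=(\langle w_c,z\rangle-7/16)/\|w_c\|$. ∎

**Lemma 3.** *Let $t\ge2$ and $s\ge16$ be integers, and let $G$ be a graph with $N\le ts\ln t/200$ vertices. One can construct at most $4^t$ rational samples, each in time polynomial in $N$ and $t$, with the following properties. If $G$ is 3-colourable, one of them is $(t,1/(16\sqrt s))$-separable. Otherwise, none has a consistent $t$-polyhedron.*

**Proof.** *Case $t\le11$.* Let $V$ be a standard basis indexed by two symbols $\top,\bot$, the pairs $(v,j)$ with $v$ a vertex and $j\in[3]$, and $t-2$ extra symbols. Let $\mathcal E$ consist of:

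- $\{\top,\bot\}$ and all pairs containing an extra symbol;
- $\{\bot,(v,1),(v,2),(v,3)\}$ for each vertex $v$;
- $\{\top,(v,j),(v',j)\}$ for each edge $vv'$ and each $j$.

In a colouring as in Lemma 2(a), the extra symbols take $t-2$ private colours. All other symbols are coloured like $\top$ or like $\bot$. Each $v$ has a $j$ with $(v,j)$ coloured like $\top$, and choosing such a $j$ properly colours $G$.

Conversely, let $\chi$ be a 3-colouring of $G$. Partition $V$ into the class $\{\top\}\cup\{(v,\chi(v))\}_v$, the class of all other non-extra symbols, and $t-2$ singletons. No class contains a member of $\mathcal E$. Each has at most $2N+1\le s$ elements, because $N<s/7$. Their indicator vectors satisfy Lemma 2(b).

*Case $t\ge12$.* Put $h=\lfloor\log_3(t/4)\rfloor\ge1$. Since $t<12\cdot3^h\le36^h$, we have $h\ge(\ln t)/4$. After adding isolated vertices, split $G$ into $n$ blocks of $h$ vertices, where

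$$n=\lceil N/h\rceil\le ts/50+1\le t(s-1)/4.\tag{2}$$

Give each block a *left* and a *right* variable. A value of such a variable is an element of $[3]^h$, read as a colouring of the block. Values of a left variable and a right variable *conflict* in either of two situations:

- the variables belong to the same block and the values differ;
- an edge of $G$ has one end coloured by the first value and the other end given the same colour by the second.

Assignments without conflicts correspond exactly to 3-colourings of $G$.

A *type* is a pair (side, value). There are $2\cdot3^h\le t/2$ types, and hence at most $4^t$ multisets of $t$ types. For each multiset we assign its types to the colours $c\in[t]$ and build one sample.

Take standard basis vectors $\mathbf f_c$ for the colours and $\mathbf e_\xi$ for the variables. The set $V$ consists of these and of the vectors

$$z=\mathbf f_c+\mathbf f_{c'}-\mathbf e_\xi-\mathbf e_{\xi'},\tag{3}$$

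where $\xi,c$ are left, $\xi',c'$ are right, and giving $\xi$ the value of $c$ and $\xi'$ the value of $c'$ is a conflict. The family $\mathcal E$ consists of:

- all pairs $\{\mathbf f_c,\mathbf f_{c'}\}$ with $c\ne c'$;
- the pairs $\{\mathbf e_\xi,\mathbf f_c\}$ with $\xi$ and $c$ on different sides;
- for each $z$ in (3), the pairs $\{z,\mathbf e_\xi\}$, $\{z,\mathbf e_{\xi'}\}$ and $\{z,\mathbf f_j\}$ for $j\notin\{c,c'\}$.

Suppose that a consistent $t$-polyhedron exists. In the colouring from Lemma 2(a), rename the colours so that $\mathbf f_c$ has colour $c$. Each $\mathbf e_\xi$ then has a colour of its own side. Assign the value of that colour to $\xi$. If a conflict occurred, the corresponding vector (3) would be paired in $\mathcal E$ with vectors of all $t$ colours, which is impossible. So $G$ is 3-colourable.

Conversely, an assignment without conflicts gives every variable a type. Split the variables of each type into as few groups of size at most $s-1$ as possible. By (2), there are at most $2n/(s-1)+t/2\le t$ groups. So for one of the multisets there is a type-preserving map $\tau$ from variables to colours that uses each colour at most $s-1$ times. Put

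$$w_j=\mathbf f_j+\sum_{\tau(\xi)=j}\mathbf e_\xi\qquad(j\in[t]).$$

Then $0<\|w_j\|^2\le s$, and $\langle w_j,v\rangle\le1$ on $V$. The vector $\mathbf f_c$ lies only in $V_c$, and $\mathbf e_\xi$ lies only in $V_{\tau(\xi)}$. Since $\tau$ preserves sides, the vector (3) lies in $V_j$ exactly when

$$j=c\ne\tau(\xi)\quad\text{or}\quad j=c'\ne\tau(\xi').$$

The assignment has no conflict, so this holds for some $j$. These descriptions also show that no pair in $\mathcal E$ lies in a single $V_j$. Lemma 2(b) applies. ∎

To treat different parameter ranges together, call a set $\Pi$ of integer pairs $(t,q)$ with $t\ge2$ and $q\ge64$ *admissible* if:

- membership is decidable in time polynomial in $t$ and $q$;
- for every sufficiently large $K$, some pair in $\Pi$ has $K\le tq^2\ln t\le2K$.

Examples are the pairs with a fixed $t$, the pairs with a fixed $q$, and the pairs $(t,64t^j)$ for a fixed positive integer $j$.

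**Theorem 2.** *Under ETH there is an absolute constant $c_1>0$ such that the following holds for every admissible $\Pi$. No algorithm finds a consistent $t$-polyhedron for all $(t,\gamma)$-separable rational samples with $(t,1/\gamma)\in\Pi$ in time $t^{c_1t/\gamma^2}$ times a polynomial in the input length.*

**Proof.** Suppose such an algorithm exists. Given a large $N$-vertex graph $G$, find by enumeration a pair $(t,q)\in\Pi$ with

$$55000N\le tq^2\ln t\le125000N.$$

Put $s=\lfloor q^2/256\rfloor$. Then $s\ge16$ and $s\ge q^2/272$, so $N\le ts\ln t/200$. Also $1/(16\sqrt s)\ge1/q$.

Run the algorithm with $\gamma=1/q$ on every sample from Lemma 3, stopping it at its time bound. Some run returns a consistent $t$-polyhedron if and only if $G$ is 3-colourable.

Including verification of the outputs, this takes time $4^te^{O(c_1N)}N^{O(1)}$, with an absolute constant in $O(c_1N)$. Since $t\ln t=O(N)$, we have $4^t=e^{o(N)}$. For small $c_1$ this contradicts ETH. ∎

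## 6 Improper polyhedral separation

We now replace branching by random assignment. Every cell of a random family has its own vector, and a negative point updates all cells containing it. Some updates move a vector away from a normal $a_i$. We show that in cells aligned with $a_i$, the harmful points are rare enough to be outweighed on average.

Fix $\alpha\in[1,1/\gamma]$ and put

$$k=\Big\lceil\frac{4\ln t}{\alpha\gamma}\Big\rceil,\qquad \beta=2^{-k}\gamma,\qquad T=\lceil12\beta^{-2}\rceil,\qquad L=\lceil16T^2e^{6k\alpha^2}\rceil.$$

Since $k\le6\ln t/(\alpha\gamma)$ and $1/\gamma\le t^{1/\gamma}$,

$$T=\gamma^{-2}t^{O(1/(\alpha\gamma))},\qquad L=t^{O(\alpha/\gamma)}.\tag{4}$$

Lift the sample points and the unknown normals to unit vectors of $\mathcal H\times\mathbb R^3$:

$$\hat x=\tfrac1{\sqrt2}\big(x,\,1,\,\sqrt{1-\|x\|^2},\,0\big),\qquad \hat a_i=\tfrac1{\sqrt2}\big(a_i,\,-b_i,\,0,\,\sqrt{1-b_i^2}\big).$$

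Then $\langle\hat a_i,\hat x\rangle=u_i(x)/2$.

A *cell* is a tuple $g=(g_1,\dots,g_k)$ of independent standard Gaussian vectors in the finite-dimensional span of all these lifts. We write $x\in g$ if $\langle g_j,\hat x\rangle\ge0$ for all $j$. For a list $Y$ of negative points, obtain $w_Y(g)$ from $0$ by updating, in order, with every entry of $Y$ that lies in $g$. Thus $\|w_Y(g)\|\le2|Y|$.

To compute $w_Y(g)$ we need only the numbers $\langle g_j,\hat x\rangle$ for $x$ in $Y$. For each $j$ they form a centred Gaussian vector whose covariance is the Gram matrix of these $\hat x$. They can therefore be sampled in time polynomial in $|Y|$ and $k$, without knowing the $a_i$.

> **Algorithm 2 (improper separation).**
> 1. Let $Y$ be the empty list.
> 2. Repeat the following round $T$ times.
>    - Draw fresh independent cells $g^1,\dots,g^L$ and compute $w_j=w_Y(g^j)$.
>    - Set $F=\mathcal H$ and $R=X^-$. While $R\ne\emptyset$ and some $H(w_j)$ excludes at least $|R|/(4T)$ points of $R$, intersect both $F$ and $R$ with the first such $H(w_j)$.
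>    - If $R=\emptyset$, output $F$ and halt. Otherwise append a uniformly random point of $R$ to $Y$.
> 3. Go back to step 1.

Let $A_i$ be the event that $\langle g_j,\hat a_i\rangle\ge\alpha$ for all $j\in[k]$. Its probability $\theta$ does not depend on $i$. On $[\alpha,\alpha+1]$ the standard normal density is at least $e^{-2\alpha^2}/\sqrt{2\pi}\ge e^{-3\alpha^2}$. Hence

$$\theta\ge e^{-3k\alpha^2}.\tag{5}$$

**Lemma 4.** *Every $x\in X^-$ satisfies*

$$\frac1t\sum_{i=1}^t\Pr[x\in g\mid A_i]\,(u_i(x)+\gamma)\ge\beta.$$

**Proof.** Let $\Phi$ be the standard normal distribution function. The function $\ln(2\Phi)$ is concave. It vanishes at $0$, has slope $\sqrt{2/\pi}>3/4$ there, and exceeds $1/2$ at $1$. Therefore

$$2\Phi(y)\le e^{3y/4}\quad(y\le0),\qquad 2\Phi(y)\ge e^{y/2}\quad(0\le y\le1).$$

Fix $i$, and write $u=u_i(x)$ and $\rho=u/2$. We have $\langle g_j,\hat x\rangle=\rho Z+\sqrt{1-\rho^2}\,Z'$, where $Z=\langle g_j,\hat a_i\rangle$ and $Z'$ is an independent standard normal variable. Given any value $Z\ge\alpha$, this expression is nonnegative with probability at least $\Phi(\alpha\rho)$ if $\rho\ge0$, and at most $\Phi(\alpha\rho)$ if $\rho\le0$. The $g_j$ remain independent given $A_i$.

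Put $s_i=2^k\Pr[x\in g\mid A_i]\,(u+\gamma)$. There are three cases.

- If $u\ge\gamma$, then $s_i\ge2\gamma\,(2\Phi(\alpha\gamma/2))^k\ge2\gamma e^{k\alpha\gamma/4}\ge2\gamma t$.
- If $-\gamma\le u<\gamma$, then $s_i\ge0$.
- If $u<-\gamma$, then $s_i\ge-|u|e^{-3k\alpha|u|/8}\ge-8/(3ek\alpha)\ge-\gamma$. Here we used $ye^{-\lambda y}\le1/(e\lambda)$ for $\lambda>0$.

By (1), the first case occurs for some $i$. So $\sum_is_i\ge2\gamma t-(t-1)\gamma\ge\gamma t$. Divide by $2^kt$. ∎

For the analysis only, define

$$\omega(g)=\frac1{t\theta}\sum_{i=1}^t\mathbf 1_{A_i}(g),\qquad \Lambda_Y(x)=\mathbb E\big[\omega(g)\,\ell(w_Y(g),x)\big].$$

Then $0\le\omega\le1/\theta$ and $\mathbb E\,\omega=1$. For any bounded $f$ we have $\mathbb E[\omega f]=\frac1t\sum_i\mathbb E[f\mid A_i]$. The quantity $\Lambda_Y(x)$ measures how strongly the aligned cells exclude $x$. It cannot stay small along a list of length $T$.

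**Lemma 5.** *Let $x_1,\dots,x_T$ be any negative points, and put $Y_n=(x_1,\dots,x_n)$. Then $\sum_{n=1}^T\Lambda_{Y_{n-1}}(x_n)\ge4T$.*

**Proof.** Define

$$P_n=\frac1t\sum_i\mathbb E\big[\langle a_i,w_{Y_n}(g)\rangle\mid A_i\big],\qquad Q_n=\frac1t\sum_i\mathbb E\big[\|w_{Y_n}(g)\|^2\mid A_i\big].$$

Both vanish for $n=0$. Passing from $Y_{n-1}$ to $Y_n$ updates exactly the cells containing $x_n$. So Lemmas 1(b) and 4 give $P_n\ge P_{n-1}+\beta$. Lemma 1(a) and $\ell\ge0$ give $Q_n\le Q_{n-1}+2\Lambda_{Y_{n-1}}(x_n)+4$. By Cauchy–Schwarz, $P_T^2\le Q_T$. Hence

$$12T\le T^2\beta^2\le Q_T\le4T+2\sum_{n=1}^T\Lambda_{Y_{n-1}}(x_n).\qquad∎$$

Next we show that the algorithm appends points with small $\Lambda_Y$. To keep $L$ independent of $m$ we use two standard inequalities [20, Lemmas 26.2 and 26.9]. Let $\sigma_1,\dots,\sigma_L$ be independent uniform signs.

- *Symmetrization.* For i.i.d. $g^1,\dots,g^L$ and a finite family of bounded functions $f_x$,
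$$\mathbb E\max_x\Big(\mathbb Ef_x-\frac1L\sum_jf_x(g^j)\Big)\le\frac2L\,\mathbb E\max_x\sum_j\sigma_jf_x(g^j).$$
- *Contraction.* For a finite $B\subset\mathbb R^L$ and 1-Lipschitz functions $\phi_j$,
$$\mathbb E\max_{y\in B}\sum_j\sigma_j\phi_j(y_j)\le\mathbb E\max_{y\in B}\sum_j\sigma_jy_j.$$

**Lemma 6.** *Fix the list $Y$ at the start of a round. Let $\Delta=\Lambda_Y(x)$ if the round appends $x$, and let $\Delta=0$ if it halts. Then $\mathbb E\Delta\le2$.*

**Proof.** Write $\omega_j=\omega(g^j)$ and

$$D=\max_{x\in X}\Big(\Lambda_Y(x)-\frac1L\sum_j\omega_j\ell(w_j,x)\Big).$$

The expression in parentheses vanishes at positive points, so $D\ge0$.

For fixed cells, $\omega_j\ell(w_j,x)$ is a 1-Lipschitz function of $\langle\omega_jw_j,x\rangle$. Moreover, $\|x\|\le1$ and $\|\omega_jw_j\|\le2T/\theta$. Symmetrization, contraction and (5) give

$$\mathbb ED\le\frac2L\,\mathbb E\Big\|\sum_j\sigma_j\omega_jw_j\Big\|\le\frac2L\Big(\sum_j\mathbb E\|\omega_jw_j\|^2\Big)^{1/2}\le\frac{4T}{\theta\sqrt L}\le1.$$

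Suppose the while-loop ends with $R\ne\emptyset$. Each function $\ell(w_j,\cdot)$ is then nonzero on less than a fraction $1/(4T)$ of $R$. It is at most $2\|w_j\|\le4T$ on $X$, so its mean over $R$ is at most $1$. The mean of $\Lambda_Y$ over $R$ is therefore at most $D+\frac1L\sum_j\omega_j$.

This last quantity is always nonnegative, so it also bounds $\Delta$ when the round halts. Its expectation is at most $2$. ∎

**Theorem 3.** *If $X$ is $(t,\gamma)$-separable and $1\le\alpha\le1/\gamma$, Algorithm 2 returns a consistent polyhedron in expected time $m\,t^{O(\alpha/\gamma)}$. The number of its halfspaces is at most*

$$\min\big\{t^{O(\alpha/\gamma)},\ t^{O(1/(\alpha\gamma))}\gamma^{-2}\log m\big\}.$$

*In particular, $\alpha=1$ gives $t^{O(1/\gamma)}$ halfspaces in expected time $m\,t^{O(1/\gamma)}$.*

**Proof.** Throughout the while-loop, $X^+\subseteq F$ and $R=X^-\cap F$. So any output is consistent.

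No halfspace is chosen twice, and each choice multiplies $|R|$ by at most $1-1/(4T)$. Hence $F$ has at most $\min\{L,\,1+4T\ln m\}$ halfspaces. With (4), this gives the stated size.

Consider one execution of step 2. Let $\Delta_n\ge0$ be the variable of Lemma 6 for round $n$, with $\Delta_n=0$ if that round is not reached. Each round uses fresh cells, so $\mathbb E\sum_n\Delta_n\le2T$. If all $T$ rounds fail, Lemma 5 gives $\sum_n\Delta_n\ge4T$. By Markov's inequality this has probability at most $1/2$. Thus step 2 is executed at most twice in expectation.

A round costs $L\cdot\mathrm{poly}(T,k)$ for sampling, $O(LTm)$ for the updates, and $O(L^2m)$ for the while-loop. The time bound follows from (4). ∎

## 7 PAC polyhedral classification

Both algorithms describe their output by a few sample points. This gives generalization bounds without the discretization and kernel assumptions of [7]. If a class is absent from the sample, we return the constant classifier of Section 2. The probability that this happens and the error exceeds $\varepsilon$ is at most $2e^{-\varepsilon m}$, which the bounds below absorb.

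**Corollary 1.** *Algorithm 1 is a proper PAC learner with*

$$m=O\big(\varepsilon^{-1}(t\gamma^{-2}\log t+\log\delta^{-1})\big)$$

*examples and running time $O(m\,t^{t/\gamma^2})$.*

**Proof.** We use the argument for stable compression from [5]. Put $\kappa=2tr+1$, take $m$ divisible by $2\kappa$, and split the sample into $2\kappa$ equal blocks.

The returned node of the search tree is specified by a word over $[t]$ of length at most $tr$. Along its path the algorithm selects at most $tr$ negative points and at most $tr+1$ positive points $p(w)$. Some $\kappa$ blocks contain all of them. Every selection takes the first eligible point or the first maximizer. By induction along the path, following the same word on these blocks alone makes the same selections and gives the same polyhedron.

For a fixed word and a fixed choice of $\kappa$ blocks, that polyhedron, when defined, is independent of the other $m/2$ examples. The probability that it has error above $\varepsilon$ and is consistent with them is at most $e^{-\varepsilon m/2}$. A union bound gives failure probability at most $2t^{tr}4^\kappa e^{-\varepsilon m/2}$. ∎

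**Corollary 2.** *Algorithm 2 is a PAC learner with*

$$m=O\big(\varepsilon^{-1}(T^2\log^2(T/\varepsilon)+\log\delta^{-1})\big)$$

*examples, where $T=\gamma^{-2}t^{O(1/(\alpha\gamma))}$. In particular, a PAC polyhedron can be found in expected time $t^{O(1/\gamma)}\varepsilon^{-1}(\log^2\varepsilon^{-1}+\log\delta^{-1})$.*

**Proof.** Each output halfspace has the form

$$\Big\{z:\Big\langle\sum_{j=1}^T(x_j-p_j),\,z-p_0\Big\rangle\le0\Big\}$$

with sample points $x_j,p_j$. Shorter sums are padded by taking $x_j=p_j$. After repeating halfspaces if necessary, the output is a fixed function of a tuple of $\kappa=(2T+1)\lceil1+4T\ln m\rceil$ sample points. As in [13], a union bound over index tuples gives failure probability at most $m^\kappa e^{-\varepsilon(m-\kappa)}$. This is at most $\delta/2$ for the stated $m$. For the last claim take $\alpha=1$. ∎

*Remark (optimality of the time).* Run on the uniform distribution over a sample of size $m$ with $\varepsilon=1/(2m)$, a proper learner returns a consistent polyhedron with probability at least $1-\delta$. Under randomized ETH, the proof of Theorem 2 therefore excludes, for some $c_1>0$, proper learning in time $t^{c_1t/\gamma^2}$ times a polynomial in $1/\varepsilon$ and the length of an example.

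*Remark (optimality of the sample size).* Let $t\ge4$ and $\gamma^{-2}\ge16\log_2t$. Put $h=\lfloor\log_2(t/2)\rfloor$, $s=\lfloor1/(16\gamma^2)\rfloor\ge h$ and $n=\lfloor ts/2\rfloor$. With orthonormal vectors $\mathbf e_i,\mathbf f_j$, consider the points

$$x_{ij}=(\mathbf e_i+\mathbf f_j)/\sqrt2,\qquad i\in[n],\ j\in[h].$$

Every labelling of these points is $(t,\gamma)$-separable. To see this, group the rows $i$ with identical label patterns into groups of size at most $s$, as in Lupanov's decomposition [16]. At most $2^h+n/s\le t$ groups are needed. For a group $I$ whose negative columns form the set $J$, put $w=\sum_{i\in I}\mathbf e_i+\sum_{j\in J}\mathbf f_j$. Then $\langle w,x_{ij}\rangle$ equals $\sqrt2$ on $I\times J$ and is at most $1/\sqrt2$ elsewhere. Since $\|w\|\le\sqrt{2s}$, the normalized gap is at least $1/(2\sqrt s)\ge2\gamma$.

Learning a class that shatters $D\ge2$ points requires $\Omega(\varepsilon^{-1}(D+\log\delta^{-1}))$ examples when $\varepsilon\le1/8$ and $\delta\le1/100$ [8]. Here $D=nh=\Omega(t\gamma^{-2}\log t)$, which matches Corollary 1 whenever $\dim\mathcal H\ge n+h$.

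## 8 Summary

Proper separation by $t$ halfspaces with margin $\gamma$ takes time $O(m\,t^{t/\gamma^2})$ in any Hilbert space. Under ETH, only the constant in the exponent can be improved. Allowing more halfspaces reduces the expected time to $m\,t^{O(1/\gamma)}$. It remains open whether a polyhedron can be found with exponent about $\gamma^{-1/2}\log t$, as is possible for polynomial threshold classifiers.
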